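# On the Optimal Accuracy of Local Distribution Estimation for Every Privacy Metric and Every Transport Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the local privacy model, a collector estimates the distribution of the users' data from randomized reports. One metric specifies how well two values must be hidden from each other. A second one defines the earth mover's distance by which the estimate is judged. We determine the best achievable worst-case error for every pair of such metrics on a $k$-element alphabet and every number of users, up to a factor polylogarithmic in $k$. No assumption is made on dimension, privacy level or accuracy. The lower bound holds for fully interactive protocols, and a single non-interactive mechanism attains the upper bound. The answer is governed by a quantity that we call contrast, a leakage capacity of order two. For records with many attributes, we deduce a single-letter formula for the exact exponential growth rate of the sample complexity. On binary records, randomizing each attribute separately needs exponentially more users than necessary, whether the reports are decoded by the iterative Bayesian update or by any other estimator. Finally, we show that the number of points at each distance does not determine the sample complexity, even within a factor $k^{1/4-o(1)}$.

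## 1 Introduction

A service that collects ages, locations or text is often interested in the population rather than in any individual. In the *local* model, each user randomizes their own value before sending it, and the collector recovers the distribution of the true values from the reports.

Under *metric privacy* [2], [3], the protection is specified by a metric $\rho$: two values $x,y$ must produce each report with probabilities that agree within a factor $e^{\rho(x,y)}$. Local differential privacy (LDP) is the case in which all distinct values are at distance $\varepsilon$. The quality of the estimate is commonly measured by the earth mover's distance (EMD) for a cost $d$ [4]. Total variation is the case of the discrete cost.

ElSalamouny and Palamidessi [1] studied the two standard decoders, matrix inversion and the iterative Bayesian update (IBU) [5]. They gave conditions for the consistency of IBU and compared the decoders under LDP and metric privacy, in EMD and in total variation. Their comparison takes the error of IBU under the classical mechanisms as its point of reference. This leaves a more basic question: given $\rho$, $d$ and the number $n$ of users, what is the smallest error that *any* mechanism and estimator can achieve?

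We answer this question for all $\rho$, $d$ and $n$. Up to a factor polylogarithmic in the alphabet size, the optimal error is

$$
\sup\ \min\Big\{\alpha,\ \frac{LN}{\sqrt{n\Lambda}}\Big\}.
$$

The supremum is over families of $N$ subpopulations that are separated in cost. Each member of a subpopulation can be moved at a cost of at least $\alpha$, and at least $L$ per unit of privacy distance. The *contrast* $\Lambda\in[1,N]$ measures how well one private report can tell the subpopulations apart. Section 3 gives the precise definitions.

The main difficulty arises when $\rho$ takes both small and large values on a high-dimensional alphabet. The contrast can then depend exponentially on $\rho$, so a construction that loses a constant fraction of the privacy budget can be polynomially suboptimal. In particular, we cannot replace $\rho$ by a tree metric. Our mechanism spends almost the entire budget on a coarse report, chosen by convex duality. The remainder pays for one additional bit, which makes it unnecessary to invert the coarse mechanism.

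### 1.1 Contributions

- We characterize the minimax EMD for every privacy metric, cost and sample size (Theorem 1). The bounds differ by a factor $O(\log^{13/2}k)$, which depends neither on $n$ nor on the two metrics. Hence interaction never reduces the error by more than this factor.
- For records of $m$ attributes, we prove that the sample complexity in total variation is $\gamma^m$ up to factors polynomial in $m$, where $\gamma$ is computed from a single attribute (Theorem 3).
- For binary attributes, we show that the $m$-dimensional version of the taxicab mechanism of [1] is exponentially suboptimal at every fixed privacy level, for every estimator (Proposition 4).
- We give two privacy metrics with the same number of points at each distance from each point, whose sample complexities are at most $k^{3/2+o(1)}$ and at least $k^{7/4-o(1)}$ (Proposition 5).

### 1.2 Structure of the paper

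Section 2 reviews related work, Section 3 gives the definitions, and Section 4 states the main theorem. Sections 5 and 6 present its lower and upper bounds. Section 7 applies it to particular metrics, and Section 8 concludes. The proofs are in the appendices.

## 2 Related work

For LDP and total variation, the optimal error is known at every privacy level [6], [7], [8]. Edmonds, Nikolov and Ullman [9] characterized non-interactive LDP linear queries at high privacy by factorization norms. Liu, Chang and Hu [10] obtained sharp LDP rates for smooth densities under weak losses, with lower bounds that allow interaction. In these works all pairs of values receive the same protection.

For non-uniform protection, Murakami and Kawamoto [11] and Acharya et al. [12] found optimal rates for particular patterns, such as sensitive versus non-sensitive values, or blocks. Some of their constraints are asymmetric and lie outside our model. Xiang et al. [13] gave mechanisms for linear and range queries under local metric privacy.

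When the mechanism is fixed to be Laplace noise, the problem becomes Wasserstein deconvolution [14]. Xiong, Ju and Rao [15] analyze the maximum likelihood estimator in that setting. EMD estimation on general metric spaces has also been studied with a trusted curator [16], [17]. We know of no published characterization of the local EMD error for general privacy metrics and costs.

Our proofs use several known ideas.

- Bounding the Fisher information of a private transcript and applying the van Trees inequality [18] follows Barnes, Chen and Özgür [19].
- Optimizing over the extreme rays of the privacy constraints goes back to Kairouz, Oh and Viswanath [20].
- Reporting one bit correlated with random signs is standard in LDP [21].
- Our decomposition of the EMD is a Lipschitz version of the tree embedding of Fakcharoenphol, Rao and Talwar [22]. Its sparsity comes from Cohen's least-element lists [23].
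- The contrast is a dual form of Sibson's information of order two [24], maximized over private mechanisms.

## 3 Preliminaries

### 3.1 The local privacy model

The alphabet $\mathcal X$ has $k\ge2$ elements, and $\mathcal P$ is the set of distributions on it. The users hold independent samples $x_1,\dots,x_n$ from an unknown $\theta\in\mathcal P$. For a signed measure $\nu$ and a function $f$, we write $\nu(f)=\sum_x\nu_xf(x)$. The point mass at $x$ is $\delta_x$.

The *privacy metric* $\rho$ is any metric on $\mathcal X$, and $\bar\rho=\min\{\rho,1\}$. Let

$$
\mathcal F_\rho=\{f:\mathcal X\to(0,\infty)\ :\ f(x)\le e^{\rho(x,y)}f(y)\ \text{ for all }x,y\}.
$$

A *$\rho$-private mechanism* is a stochastic matrix $(M_{xz})$ whose columns belong to $\mathcal F_\rho$.

A *$\rho$-private protocol* produces a transcript $T$ with

$$
\Pr[T\mid x_1,\dots,x_n]=\prod_{i=1}^n f_{i,T}(x_i),\qquad f_{i,T}\in\mathcal F_\rho. \tag{1}
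$$

This covers public randomness and arbitrary interaction, including repeated messages from the same user. Indeed, the likelihood of such a transcript factors over the users, and privacy of the whole transcript for user $i$ means that the $i$-th factor lies in $\mathcal F_\rho$. We write sums over $T$. For continuous transcripts they become integrals, with no other change, since all likelihood ratios are bounded.

### 3.2 The estimation error

The *cost* $d$ is any pseudometric on $\mathcal X$ that is not identically zero. It need not be related to $\rho$. Unless stated otherwise, "Lipschitz" refers to $d$. By Kantorovich duality, the EMD is

$$
W(\theta,\theta')=\max\{\theta(\varphi)-\theta'(\varphi):\varphi\text{ is 1-Lipschitz}\}.
$$

The minimax error is

$$
R_n=\inf\ \sup_{\theta\in\mathcal P}\mathbf E\,W(\hat\theta,\theta),
$$

with the infimum over all $\rho$-private protocols and all estimators $\hat\theta\in\mathcal P$. We write $R_n^{\rm ni}$ when all users must independently apply one common mechanism, as in [1]. The sample complexity is $n^*(\alpha)=\min\{n:R_n\le\alpha\}$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute unless stated otherwise.

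### 3.3 The contrast

For a finite family $\omega=(\omega_a)$ of nonnegative measures, let $\omega(f)$ be the vector $(\omega_a(f))_a$, and put

$$
\Phi(\omega)=\min_{\mu\in\mathcal P}\ \max_{f\in\mathcal F_\rho}\ \frac{\|\omega(f)\|_2}{\mu(f)}.
$$

The extrema are attained by compactness. The function $\Phi$ is positively homogeneous, and it does not increase when measures are decreased or removed. Taking $f=1$ gives $\Phi(\omega)\ge\|\omega(1)\|_2$.

**Definition 1 (contrast).** The contrast of $\nu_1,\dots,\nu_N\in\mathcal P$ is $\Lambda(\nu)=\Phi(\nu)^2/N$.

We have $1\le\Lambda(\nu)\le N$, where the upper bound follows by taking $\mu$ to be the average of the $\nu_a$.

### 3.4 Configurations

**Definition 2 (steep point).** Let $\alpha,L>0$. A point $x$ is $(\alpha,L)$-steep for a function $\psi$ if some $y\in\mathcal X$ satisfies

$$
\psi(x)-\psi(y)\ge\max\{\alpha,\ L\bar\rho(x,y)\}.
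$$

**Definition 3 (configuration).** An $(\alpha,L)$-configuration of size $N\ge1$ consists of:

1. nonnegative 1-Lipschitz functions $\psi_1,\dots,\psi_N$ with pairwise disjoint supports and a common zero;
2. distributions $\nu_1,\dots,\nu_N$, where $\nu_a$ is supported on points that are $(\alpha,L)$-steep for $\psi_a$.

Taking the supremum over all $\alpha$, $L$, $N$ and all configurations, we define

$$
\Psi_n=\sup\ \min\Big\{\alpha,\ \frac{LN}{\sqrt{n\Lambda(\nu)}}\Big\}
=\sup\ \min\Big\{\alpha,\ \frac{LN^{3/2}}{\sqrt n\,\Phi(\nu)}\Big\}. \tag{2}
$$

This number is positive and finite. Its definition involves only $n$ and the two metrics.

## 4 Roadmap of the main theoretical results

**Theorem 1 (the optimal error).** *For every alphabet of size $k\ge2$, every privacy metric $\rho$, every cost $d$ and every $n\ge1$,*

$$
\frac{\Psi_n}{200}\ \le\ R_n\ \le\ R_n^{\rm ni}\ \le\ O(\log^{13/2}k)\,\Psi_n .
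$$

Theorem 2 gives the first inequality, by turning each configuration into a hard estimation problem.

The last inequality says that there are no other obstacles. Its proof has four steps.

1. Lemma 1 reduces the EMD to the expectations of Lipschitz functions, only $O(\log k)$ of which are nonzero at any point.
2. Lemmas 2 and 3 express the cost of the best coarse report for these functions as a maximum over families of measures.
3. Lemma 4 extracts configurations from those measures, and so bounds the cost by $\Psi_n$.
4. Proposition 1 adds one bit to the coarse report and constructs the estimates.

## 5 A lower bound for all protocols

Given a configuration, we perturb a background distribution in $N$ independent directions. The $a$-th direction moves the mass of $\nu_a$ down the slope of $\psi_a$. The parameter $\alpha$ limits the mass needed for this, while $L$ and the contrast limit the Fisher information in each report.

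**Theorem 2 (lower bound).** *For every $(\alpha,L)$-configuration of size $N$, every $\rho$-private protocol and every estimator,*

$$
\sup_{\theta\in\mathcal P}\mathbf E\,W(\hat\theta,\theta)\ \ge\ \frac1{192}\min\Big\{\alpha,\ \frac{LN}{\sqrt{n\Lambda(\nu)}}\Big\}.
$$

## 6 A mechanism that attains the bound

### 6.1 A sparse decomposition of the EMD

A tree embedding bounds the EMD by the errors in the masses of cells. This is not sufficient here, because a cell may separate two points that the mechanism must treat almost identically. We need Lipschitz functions in place of indicators.

**Lemma 1.** *Let $H=\lceil2\log_2(k^2+k)\rceil$. There are nonnegative 1-Lipschitz functions $(\psi_a)_{a\in A}$, with $|A|\le k^2$ and a common zero, such that at most $H$ of them are nonzero at any point and*

$$
W(\theta,\theta')\le9\sum_{a\in A}|\theta(\psi_a)-\theta'(\psi_a)|\qquad\text{for all }\theta,\theta'\in\mathcal P.
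$$

For a tolerance $\alpha>0$, define the *slope* of $\psi_a$ at $x$ by

$$
g_a(x)=\max\Big\{\frac{\psi_a(x)-\psi_a(y)}{\bar\rho(x,y)}\ :\ y\in\mathcal X,\ \psi_a(x)-\psi_a(y)\ge\alpha\Big\}, \tag{3}
$$

where an empty maximum is $0$. Thus $x$ is $(\alpha,L)$-steep for $\psi_a$ exactly when $g_a(x)\ge L$.

### 6.2 The coarse report

A *partial mechanism* is a finite family $(f_z)$ in $\mathcal F_\rho$ with $\sum_zf_z\le1$ pointwise.

**Lemma 2.** *$\Phi(\omega)$ is the maximum of $\sum_z\|\omega(f_z)\|_2$ over all partial mechanisms.*

When $(f_z)$ is a mechanism, $\frac1N\big(\sum_z\|\nu(f_z)\|_2\big)^2$ is the exponential of Sibson's order-two information between a uniform index $a$ and the report of a sample from $\nu_a$. This explains our interpretation of the contrast as a capacity.

**Definition 4 (design).** Let $(g_a)$ be nonnegative functions, none identically zero. A design for them consists of a partial mechanism $(f_z)$, nonnegative vectors $b_z=(b_{za})_a$ with $\|b_z\|_2\le1$, and numbers $s_a>0$ such that

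$$
s_a\sum_zb_{za}f_z(x)\ge g_a(x)\qquad\text{for all }a\text{ and }x.
$$

Its *weight* is $\|s\|_2$.

**Lemma 3 (duality).** *The minimum weight of a design for $(g_a)$ is*

$$
B(g)=\sup_{\omega\ne0}\ \frac{\big(\sum_a\omega_a(g_a)^{2/3}\big)^{3/2}}{\Phi(\omega)}.
$$

**Lemma 4.** *For the functions of Lemma 1 and the tolerance $\alpha=3\Psi_n$, the nonzero slopes satisfy $B(g)\le O(H^{9/2})\,\Psi_n\sqrt n$.*

### 6.3 One additional bit

**Proposition 1.** *Let $(\psi_a)$ be nonnegative functions with a common zero, at most $H\ge1$ of which are nonzero at any point. Fix $\alpha>0$ and a design of weight $B$ for their nonzero slopes. Then there are a $\rho$-private mechanism and statistics $\bar U_a$ of $n$ independent reports such that, for every $\theta$,*

$$
\mathbf E\sum_a|\bar U_a-\theta(\psi_a)|\ \le\ H\alpha+\frac{32\,H\log_2(2k)\,B}{\sqrt n}.
$$

The proof factors each $\psi_a$, up to an error $\alpha$, as a product $P_ah_a$. The factor $P_a$ is a nonnegative combination of columns of the coarse mechanism, so the coarse report estimates it without any inversion. The factor $h_a$ is bounded and Lipschitz for $\rho$, so one bit estimates all the $h_a$ at once. The two estimates are independent given the user's value, and we multiply them.

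### 6.4 The estimator

Apply Proposition 1 to the functions of Lemma 1, with $\alpha=3\Psi_n$ and a design of minimum weight. Let $\hat\theta\in\mathcal P$ minimize $\sum_a|\hat\theta(\psi_a)-\bar U_a|$, which is a linear program. Since $\theta$ is feasible, Lemma 1 and the triangle inequality give

$$
W(\hat\theta,\theta)\le18\sum_a|\bar U_a-\theta(\psi_a)|.
$$

By Proposition 1 and Lemmas 3 and 4, the expectation of the right side is $O(H^{13/2})\Psi_n$. Together with Theorem 2, this proves Theorem 1.

## 7 The optimal error for particular metrics

### 7.1 Linear and planar alphabets

We first illustrate formula (2) on the grids used in [1]. Below, $\beta=1$ is the usual metric privacy and $\beta=0$ is LDP.

**Proposition 2.** *Let $\mathcal X=\{0,\frac1K,\dots,1\}^D$ with the Euclidean cost. Let $\rho(x,y)=\lambda\,d(x,y)^\beta$ for $x\ne y$, where $0\le\beta\le1$. If $K\ge n^{1/(2D+2\beta)}$, then $\Psi_n$ is of order $n^{-1/(2D+2\beta)}$, with constants depending only on $D$ and $\lambda$.*

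### 7.2 Total variation

For the discrete cost, the formula is controlled by a single number:

$$
\gamma(\mathcal X,\rho)=\max_{w,\mu\in\mathcal P}\ \min_{f\in\mathcal F_\rho}\ \frac{\mu(f)^2}{\sum_xw_x^3f(x)^2}. \tag{4}
$$

**Proposition 3.** *Let the cost be discrete, and write $\gamma=\gamma(\mathcal X,\rho)$ and $r=\min_{x\ne y}\bar\rho(x,y)$.*

*(i) The minimum weight of a design for the indicators $(\mathbf 1_x)_{x\in\mathcal X}$ is $\sqrt\gamma$.*

*(ii) For $0<\alpha<1/200$,*

$$
\Omega\Big(\frac{\gamma}{\alpha^2\log^3k}\Big)\le n^*(\alpha)\le O\Big(\frac{\gamma\log^{13}k}{r^2\alpha^2}\Big).
$$

*(iii) If the isometries of $\rho$ act transitively, then $\gamma=k\min_{f\in\mathcal F_\rho}\|f\|_1^2/\|f\|_2^2$.*

### 7.3 Records with many attributes

Suppose that a record consists of $m$ attributes and that their privacy distances add. The distribution of records is arbitrary, so the attributes may be dependent. The logarithmic factors become polynomial in $m$, and we obtain an exact exponent.

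**Theorem 3 (single-letter formula).** *Equip $\mathcal X^m$ with the privacy metric $\sum_{j}\rho(x_j,y_j)$ and the discrete cost. Let $\gamma=\gamma(\mathcal X,\rho)$. For all $m\ge1$ and $0<\alpha<1/200$,*

$$
c_1m^{-3}\,\frac{\gamma^m}{\alpha^2}\ \le\ n^*(\alpha)\ \le\ c_2m^{13}\,\frac{\gamma^m}{\alpha^2},
$$

*where $c_1,c_2>0$ depend only on $(\mathcal X,\rho)$.*

Consider a binary attribute whose two values are at privacy distance $\lambda$, and put $\tau=\tanh(\lambda/2)$. The minimum in Proposition 3(iii) is attained at $f=(1+\tau,1-\tau)$, so

$$
\gamma=\frac4{1+\tau^2}.
$$

The classical mechanism for such records flips each bit independently with probability $1/(1+e^\lambda)$. It is a product of truncated geometric mechanisms, like the taxicab mechanism of [1].

**Proposition 4.** *Fix $\lambda>0$ and let $m$ be sufficiently large. Under independent bit flipping, every estimator whose worst-case expected total variation error is below $1/(64m)$ needs $n\ge(1+\tau^{-2})^m/16$ users.*

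We have $1+\tau^{-2}>4/(1+\tau^2)$ for every $\lambda$. For example, take $\lambda=\ln(2+\sqrt3)\approx1.32$ and accuracy $1/(300m)$. Up to polynomial factors, the optimum is $3^m$ users, whereas bit flipping needs at least $4^m$ with IBU or any other decoder.

### 7.4 An example in which counting distances fails

One might hope to replace the contrast by a function of the volumes of balls. The following example rules this out.

Let $q\ge8$ be a prime power. Let $G_1$ be the disjoint union of $q$ copies of the complete bipartite graph $K_{q,q}$. Let $G_2$ be the incidence graph of the points and the non-vertical lines of $\mathbb F_q^2$. Both graphs are $q$-regular on $k=2q^2$ vertices. In each, put adjacent vertices at privacy distance $\frac12\ln q$ and all other distinct pairs at distance $\ln q$. Balls of the same radius then have the same size in the two spaces.

**Proposition 5.** *For the discrete cost and fixed $\alpha<1/200$, the sample complexity is at most $k^{3/2+o(1)}$ on $G_1$ and at least $k^{7/4-o(1)}$ on $G_2$.*

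## 8 Conclusion and future work

We determined the minimax error of local distribution estimation, up to a polylogarithmic factor, for every privacy metric, transport cost and sample size. This provides a reference for the comparisons of [1] that does not depend on a choice of mechanism or decoder. For records with many attributes it gives the exact exponent, and it shows that a classical mechanism can be exponentially far from optimal.

Three questions remain. We have not optimized the exponent $13/2$, and we do not know whether a logarithmic gap is necessary for $\Psi_n$. The best design solves a convex program that may be exponentially large in $k$, and we do not claim that it can be found in polynomial time. Finally, our decoder is a linear estimate followed by a projection. We do not know whether, for every $\rho$ and $d$, some mechanism makes IBU itself nearly optimal.

## Appendix A. Proofs of Section 5

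We use the following case of the van Trees inequality [18]. Let $v$ have density $\cos^2(\pi v/2)$ on $[-1,1]$. Let the observation have a likelihood that is positive and continuously differentiable in $v$, with a bounded score and Fisher information $J(v)$. Then every estimator satisfies

$$
\mathbf E(\hat v-v)^2\ge\frac1{\pi^2+\mathbf EJ(v)}.
$$

**Proof of Theorem 2.** Write $\Phi=\Phi(\nu)$ and $\Lambda=\Lambda(\nu)$. Let $\mu$ attain the minimum that defines $\Phi$, and let $x_0$ be a common zero of the $\psi_a$.

*The directions.* For $x$ in the support of $\nu_a$, choose a witness $y(x)$ of steepness. If $\rho(x,y(x))>1$, call $x$ *far* and replace $y(x)$ by $x_0$. This does not decrease the drop $u_x=\psi_a(x)-\psi_a(y(x))$. Thus $u_x\ge\alpha$ in all cases. Moreover, $u_x\ge L$ for far points and $u_x\ge L\rho(x,y(x))$ for the others. Define

$$
\zeta_a=\sum_x\nu_a(x)\,\frac{\delta_x-\delta_{y(x)}}{u_x}.
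$$

Then $\zeta_a(1)=0$ and $\zeta_a(\psi_a)=1$, and $|\zeta_a|$ has mass at most $2/\alpha$.

Let $f\in\mathcal F_\rho$. When $\rho(x,y)\le1$, we have $|f(x)-f(y)|\le2\rho(x,y)f(x)$. For far points we use $|f(x)-f(x_0)|\le f(x)+f(x_0)$. Hence $|\zeta_a(f)|\le(2\nu_a(f)+f(x_0))/L$. Since $\Phi\ge\sqrt N$, it follows that

$$
\|\zeta(f)\|_2\le\frac{3\Phi}{L}\,\mu'(f),\qquad\text{where }\mu'=\frac{2\mu+\delta_{x_0}}3. \tag{5}
$$

*The distributions.* Put $t=\frac14\min\{\alpha,LN/\sqrt{n\Lambda}\}$. The measure $\frac tN\sum_a|\zeta_a|$ has mass $p\le\frac12$. For $v\in[-1,1]^N$, let

$$
\theta_v=(1-p)\mu'+\frac tN\sum_a\big(|\zeta_a|+v_a\zeta_a\big).
$$

This is a distribution, and $\theta_v\ge\mu'/2$.

*The information.* The transcript has likelihood $\prod_i\theta_v(f_{i,T})$. Its score in the coordinate $v_a$ is

$$
\frac tN\sum_i\frac{\zeta_a(f_{i,T})}{\theta_v(f_{i,T})}.
$$

Let $J_a(v)$ be the second moment of this score. The probabilities (1) sum to one for every input, so any signed measures $\omega_1,\dots,\omega_n$ satisfy

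$$
\sum_T\prod_i\omega_i(f_{i,T})=\prod_i\omega_i(1). \tag{6}
$$

By (6) and $\zeta_a(1)=0$, the cross terms between different users vanish in $J_a(v)$. Using (5), the bound $\theta_v\ge\mu'/2$, and (6) again, we get

$$
\sum_aJ_a(v)=\frac{t^2}{N^2}\sum_i\sum_T\frac{\|\zeta(f_{i,T})\|_2^2}{\theta_v(f_{i,T})}\prod_{j\ne i}\theta_v(f_{j,T})
\le\frac{18\,nt^2\Phi^2}{N^2L^2}\le2N. \tag{7}
$$

*The loss.* Because the supports are disjoint, every signed sum $\sum_a\pm\psi_a$ is 2-Lipschitz. Therefore

$$
W(\hat\theta,\theta_v)\ge\frac12\sum_a|\hat\theta(\psi_a)-\theta_v(\psi_a)|.
$$

Now $\theta_v(\psi_a)$ equals $tv_a/N$ plus a function of the other coordinates $v_{-a}$. Solve $\theta_v(\psi_a)=\hat\theta(\psi_a)$ for $v_a$ and clip the solution to $[-1,1]$. This gives an estimator $\hat v_a(T,v_{-a})$ with

$$
|\hat\theta(\psi_a)-\theta_v(\psi_a)|\ge\frac tN|\hat v_a-v_a|\ge\frac t{2N}(\hat v_a-v_a)^2.
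$$

Draw the $v_a$ independently with density $\cos^2(\pi v_a/2)$. Apply the van Trees inequality conditionally on $v_{-a}$, and then Jensen's inequality over $v_{-a}$ and $a$. By (7),

$$
\frac1N\sum_a\mathbf E(\hat v_a-v_a)^2\ge\frac1{\pi^2+2}>\frac1{12}.
$$

Hence $\mathbf E\,W(\hat\theta,\theta_v)\ge t/48$. ∎

## Appendix B. Proofs of Section 6

**Proof of Lemma 1.** Order the alphabet as $y_1,\dots,y_k$. For $t>0$, let $c_t(x)$ be the first point in this order within distance $t$ of $x$. Let $\ell(x)$ be the number of values taken by $t\mapsto c_t(x)$.

*Choice of the order.* Take a uniformly random order. For fixed $x$, make a second list of the alphabet by increasing distance from $x$, breaking ties in a fixed way. The $j$-th point of this list can be a value of $c_t(x)$ only if it precedes the previous $j-1$ in the random order. These events are independent and have probabilities $1/j$. Hence

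$$
\mathbf E\,2^{\ell(x)}\le\prod_{j=1}^k(1+1/j)=k+1.
$$

Some order therefore has $\sum_x2^{\ell(x)}\le k^2+k$. We fix it, so that $\ell(x)\le H/2$ for all $x$.

*The functions.* Let $\Delta_i(x)=\min_{l<i}d(x,y_l)$, with $\Delta_1=\infty$. For $j<i$ with $d_{ij}:=d(y_i,y_j)>0$, define

$$
t^-_{ij}(x)=\max\Big\{d(x,y_i),\frac{d(x,y_j)}2\Big\},\qquad
t^+_{ij}(x)=\max\Big\{t^-_{ij}(x),\ \min\Big\{\Delta_i(x),\frac{\Delta_j(x)}2\Big\}\Big\}.
$$

The set of $t$ with $c_t(x)=y_i$ and $c_{2t}(x)=y_j$ is exactly $[t^-_{ij}(x),t^+_{ij}(x))$. Both endpoints are finite and 1-Lipschitz in $x$. By the triangle inequality, both are at least $d_{ij}/3$. Consequently

$$
\psi_{ij}=\frac{d_{ij}}6\ln\frac{t^+_{ij}}{t^-_{ij}}
$$

is nonnegative and 1-Lipschitz. It vanishes at $y_1$, because $\Delta_i(y_1)=0$.

The index of $c_t(x)$ is monotone in $t$, so the pair $(c_t(x),c_{2t}(x))$ takes at most $2\ell(x)\le H$ values. Thus at most $H$ of the functions are nonzero at $x$.

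*The decomposition.* Let $\varphi$ be 1-Lipschitz. The step function $t\mapsto\varphi(c_t(x))$ equals $\varphi(x)$ for small $t$ and $\varphi(y_1)$ for large $t$. Therefore

$$
\varphi(x)-\varphi(y_1)=\frac1{\ln2}\int_0^\infty\big(\varphi(c_t(x))-\varphi(c_{2t}(x))\big)\frac{dt}t
=\frac6{\ln2}\sum_{i,j}\frac{\varphi(y_i)-\varphi(y_j)}{d_{ij}}\,\psi_{ij}(x).
$$

Every coefficient has absolute value at most $6/\ln2<9$. Integrating against $\theta-\theta'$ proves the lemma. ∎

**Proof of Lemma 2.** If $\mu$ attains the minimum that defines $\Phi(\omega)$, every partial mechanism satisfies

$$
\sum_z\|\omega(f_z)\|_2\le\Phi(\omega)\sum_z\mu(f_z)\le\Phi(\omega).
$$

For the converse, $\mathcal F_\rho\cup\{0\}$ is a polyhedral cone, so it is generated by finitely many $e_j\in\mathcal F_\rho$. Linear programming duality gives

$$
\max\Big\{\sum_jt_j\|\omega(e_j)\|_2:\ t\ge0,\ \sum_jt_je_j\le1\Big\}
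=\min\big\{\tilde\mu(1):\ \tilde\mu\ge0,\ \tilde\mu(e_j)\ge\|\omega(e_j)\|_2\ \forall j\big\}. \tag{8}
$$

By the triangle inequality, the constraints on the right are equivalent to $\tilde\mu(f)\ge\|\omega(f)\|_2$ for all $f\in\mathcal F_\rho$. So the common value is $\Phi(\omega)$. ∎

**Proof of Lemma 3.** Given a design and a family $\omega$, put $Q_a=\sum_zb_{za}\omega_a(f_z)$. Then $\omega_a(g_a)\le s_aQ_a$. By Cauchy–Schwarz and Lemma 2, $\sum_aQ_a\le\Phi(\omega)$. Hölder's inequality gives

$$
\sum_a\omega_a(g_a)^{2/3}\le\Big(\sum_as_a^2\Big)^{1/3}\Phi(\omega)^{2/3}.
$$

Thus every design has weight at least $B(g)$.

For the converse, let $\mathcal K$ be the compact convex set of nonnegative arrays $v=(v_{ja})$ with $\sum_j\|v_j\|_2\,e_j\le1$. The functions

$$
p_a(v)=\min_{x:\,g_a(x)>0}\frac{\sum_jv_{ja}e_j(x)}{g_a(x)}
$$

are continuous and concave, and they are simultaneously positive somewhere in $\mathcal K$. Let $v^*$ minimize $\sum_ap_a(v)^{-2}$. Put $s_a=1/p_a(v^*)$ and $V=\sum_as_a^2$. Omitting the indices with $v_j^*=0$, the choices $f_j=\|v^*_j\|_2e_j$ and $b_j=v^*_j/\|v^*_j\|_2$ give a design of weight $\sqrt V$.

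For $v\in\mathcal K$ and $0\le\epsilon<1$, concavity and the optimality of $v^*$ imply

$$
\sum_a\big((1-\epsilon)p_a(v^*)+\epsilon p_a(v)\big)^{-2}\ge V.
$$

Differentiating at $\epsilon=0$ gives $\sum_as_a^3p_a(v)\le V$.

The left side of this inequality is the minimum of $\sum_{j,a}v_{ja}\omega_a(e_j)$ over the families $\omega$ in which each $\omega_a$ is supported on $\{g_a>0\}$ and satisfies $\omega_a(g_a)=s_a^3$. These families form a compact convex set. By the minimax theorem, one of them satisfies

$$
\max_{v\in\mathcal K}\sum_{j,a}v_{ja}\omega_a(e_j)\le V.
$$

By (8), this maximum is $\Phi(\omega)$. Since $\sum_a\omega_a(g_a)^{2/3}=V$, we conclude that $B(g)\ge V^{3/2}/V=\sqrt V$. ∎

**Proof of Lemma 4.** Put $B_0=4(8H)^{3/2}\Psi_n\sqrt n$.

*Step 1: equal masses and a common slope.* Let $S\subseteq A$ have size $N\ge1$. For $a\in S$, let $\nu_a\in\mathcal P$ be supported on $\{g_a\ge L\}$, where $L>0$. We claim that

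$$
LN^{3/2}\le B_0\,\Phi(\nu). \tag{9}
$$

Form $I\subseteq S$ by keeping each index independently with probability $1/(4H)$. Call $x$ *free for $a$* if $\psi_b(x)=0$ for all $b\in I\setminus\{a\}$.

Given $a\in I$, each point fails to be free for $a$ with probability at most $1/4$. By Markov's inequality, with probability at least $1/2$ the free points carry at least half the mass of $\nu_a$. So for some choice of $I$, the set $I'\subseteq I$ of indices with this property has size at least $N/(8H)$. In particular, it is nonempty.

For $a\in I'$, let $\nu'_a$ be $\nu_a$ conditioned on the points free for $a$, and let

$$
\psi'_a=\frac12\Big(\psi_a-\max_{b\in I\setminus\{a\}}\psi_b\Big)_+ .
$$

These functions are 1-Lipschitz, with disjoint supports and a common zero. Moreover $\psi'_a\le\psi_a/2$, with equality at free points. Hence $(\psi',\nu')$ is an $(\alpha/2,L/2)$-configuration. Since $\nu'_a\le2\nu_a$, we have $\Phi(\nu')\le2\Phi(\nu)$.

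As $\alpha/2>\Psi_n$, definition (2) forces

$$
\frac L2\,|I'|^{3/2}\le\Psi_n\sqrt n\,\Phi(\nu'),
$$

which proves (9). A single point mass has $\Phi=1$, so (9) also shows that $g_a\le B_0$ everywhere.

*Step 2: arbitrary measures.* Fix $\omega\ne0$. For $1\le l\le\lceil3\log_2k\rceil$, put $L_l=2^{-l}B_0$ and $E_{a,l}=\{L_l<g_a\le2L_l\}$. For fixed $l$, arrange the masses $\omega_a(E_{a,l})$ as $m_1\ge m_2\ge\cdots$.

If $m_j>0$, normalize the restrictions of the first $j$ measures to obtain a family $\nu$ of distributions. Monotonicity gives $m_j\Phi(\nu)\le\Phi(\omega)$. By (9), $L_lm_j\le B_0\Phi(\omega)j^{-3/2}$. Therefore

$$
\sum_a\omega_a(g_a\mathbf 1_{E_{a,l}})^{2/3}\le\big(2B_0\Phi(\omega)\big)^{2/3}(1+\ln k^2).
$$

Outside all the sets $E_{a,l}$ we have $g_a\le B_0/k^3$. Since $\omega_a(1)\le\Phi(\omega)$ and $|A|\le k^2$, the corresponding sum for this remaining part is at most $(B_0\Phi(\omega))^{2/3}$. Subadditivity of $t\mapsto t^{2/3}$ now gives

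$$
\sum_a\omega_a(g_a)^{2/3}\le O(H^2)\big(B_0\Phi(\omega)\big)^{2/3}.
$$

Hence $B(g)\le O(H^3)B_0$. ∎

**Proof of Proposition 1.** Let $x_0$ be the common zero. If $g_a\equiv0$, then $\psi_a<\alpha$ everywhere. For these indices we set $P_a=h_a=\bar U_a=0$. The construction below concerns the other indices, and it is unnecessary if there are none.

*Step 1: reserving part of the budget.* Put $\eta=1/\log_2(2k)$ and

$$
\tilde f_z=f_z^{1-\eta}\,\|f_z\|_\infty^\eta.
$$

Then $\tilde f_z\ge f_z$ and $\tilde f_z\in\mathcal F_{(1-\eta)\rho}$. Since $\sum_z\|f_z\|_\infty\le k$, Hölder's inequality gives $\sum_z\tilde f_z\le k^\eta\le2$.

Let $M$ have the columns $\tilde f_z/4$ and one additional column $1-F$, where $F=\sum_z\tilde f_z/4\le1/2$. For $r=(1-\eta)\rho(x,y)$ we have $F(x)\ge e^{-r}F(y)$, so

$$
\frac{1-F(x)}{1-F(y)}\le1+(1-e^{-r})\frac{F(y)}{1-F(y)}\le2-e^{-r}\le e^r.
$$

Thus $M$ is a $(1-\eta)\rho$-private mechanism. We set $b_z=0$ for its additional output.

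*Step 2: factoring the functions.* Define

$$
P_a=s_a\sum_zb_{za}\tilde f_z,\qquad
h_a(x)=\min_y\Big\{\frac{\psi_a(y)}{P_a(y)}+2\bar\rho(x,y)\Big\}.
$$

We have $P_a\in\mathcal F_\rho$ and $P_a\ge g_a$. The function $h_a$ is nonnegative and 2-Lipschitz for $\bar\rho$. Choosing $y=x_0$ gives $h_a\le2$. Choosing $y=x$ gives $P_ah_a\le\psi_a$, so $h_a$ vanishes wherever $\psi_a$ does.

We claim that $P_ah_a\ge\psi_a-\alpha$. By (3), all $x,y$ satisfy

$$
\psi_a(x)-\psi_a(y)\le\alpha+P_a(x)\bar\rho(x,y). \tag{10}
$$

Fix $x$ and put $u=(\psi_a(x)-\alpha)/P_a(x)$. Taking $y=x_0$ in (10) gives $u\le1$. If $\rho(x,y)\ge1$, the term indexed by $y$ in the definition of $h_a(x)$ is at least $2\ge u$. If $r=\rho(x,y)<1$, then (10) and $P_a(y)\le e^rP_a(x)$ give

$$
\frac{\psi_a(y)}{P_a(y)}\ge e^{-r}(u-r)_+\ge u-2r.
$$

So $h_a(x)\ge u$, as claimed. At most $H$ functions are nonzero at $x$, and therefore

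$$
\sum_a|\psi_a(x)-P_a(x)h_a(x)|\le H\alpha. \tag{11}
$$

*Step 3: the mechanism.* Put $\kappa=\eta/(8H)$. A user with value $x$ draws $z$ from the $x$-th row of $M$. Independently, the user draws independent uniform signs $\sigma=(\sigma_a)$ and a bit $\xi\in\{-1,1\}$ with

$$
\Pr[\xi\mid x,\sigma]=\frac{1+\xi\,h_\sigma(x)}2,\qquad h_\sigma=\kappa\sum_a\sigma_ah_a.
$$

The report is $(z,\sigma,\xi)$. The signs do not depend on the data and may be public.

We have $|h_\sigma|\le2H\kappa\le1/2$ and $|h_\sigma(x)-h_\sigma(y)|\le4H\kappa\rho(x,y)=\eta\rho(x,y)/2$. The likelihood ratio of the bit is therefore at most $1+\eta\rho(x,y)\le e^{\eta\rho(x,y)}$. By Step 1, the whole report is $\rho$-private.

*Step 4: the estimates.* From one report, form

$$
U_a=\frac{4s_ab_{za}\,\sigma_a\xi}{\kappa}.
$$

We have $\mathbf E[4s_ab_{za}\mid x]=P_a(x)$ and $\mathbf E[\sigma_a\xi\mid x]=\kappa h_a(x)$. Conditional independence gives $\mathbf EU_a=\theta(P_ah_a)$. Also, $\|b_z\|_2\le1$ implies $\sum_aU_a^2/s_a^2\le16/\kappa^2$.

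Let $\bar U_a$ be the average of $U_a$ over the $n$ users. By Cauchy–Schwarz,

$$
\sum_a\mathbf E|\bar U_a-\theta(P_ah_a)|\le\sum_a\sqrt{\frac{\mathbf EU_a^2}n}\le\frac{4\|s\|_2}{\kappa\sqrt n}.
$$

Adding the bias (11) completes the proof. ∎

## Appendix C. Proofs of Section 7

**Proof of Proposition 2.** Constants in this proof may depend on $D$ and $\lambda$. Put $u_*=n^{-1/(2D+2\beta)}$. Since $\rho$ is bounded, every contrast lies between $1$ and $e^{2\max\rho}=O(1)$.

Consider a configuration, and choose a witness for each point in the supports of the $\nu_a$. Let $u\le\sqrt D$ be the smallest of the resulting drops $\psi_a(x)-\psi_a(y)$. Then $\alpha\le u$.

The pair attaining $u$ has $d(x,y)\ge u$, so $\bar\rho(x,y)=\Omega(u^\beta)$ and $L=O(u^{1-\beta})$. Points in the supports of different $\nu_a$ are at least $u$ apart, so $N=O(u^{-D})$. The value of the configuration is therefore

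$$
O\big(\min\{u,\ u^{1-\beta-D}/\sqrt n\}\big)=O(u_*).
$$

Conversely, let $u$ be the smallest multiple of $1/K$ that is at least $u_*$, so that $u\le\min\{1,2u_*\}$. For $a\in(2u\mathbb Z)^D\cap[0,1]^D$, take $\psi_a=(u-d(\cdot,a))_+$ and $\nu_a=\delta_a$. The supports are disjoint, and $(u,0,\dots,0)$ is a common zero.

Each centre has a grid point at distance exactly $u$. We thus have a $(u,u^{1-\beta}/\lambda)$-configuration of size at least $(2u)^{-D}$. Its value is $\Omega(u_*)$. ∎

**Proof of Proposition 3.** (i) Apply Lemma 3 to the indicators. By monotonicity of $\Phi$, it is enough to consider $\omega_x=u_x\delta_x$. Normalize $\sum_xu_x^{2/3}=1$ and substitute $u_x=w_x^{3/2}$. The square of $B$ then becomes (4). In particular, every $u\ge0$ satisfies

$$
\Big(\sum_xu_x^{2/3}\Big)^{3/2}\le\sqrt\gamma\ \Phi\big((u_x\delta_x)_x\big). \tag{12}
$$

(ii) For the discrete cost, the functions of a configuration take values in $[0,1]$, so $L\le1/r$. Let $u=\sum_a\nu_a$. The supports are disjoint, so $u_x\le1$ and $\sum_xu_x^{2/3}\ge N$. Also $\sum_a\nu_a(f)^2\ge\sum_xu_x^2f(x)^2$ for every positive $f$. By (12), $N^{3/2}\le\sqrt\gamma\,\Phi(\nu)$, and hence

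$$
\Psi_n\le r^{-1}\sqrt{\gamma/n}.
$$

For the lower bound, let $w$ attain the maximum in (4), and sort it as $w_1\ge\dots\ge w_k$. Some $j$ has $jw_j\ge1/(1+\ln k)$. The point masses $\nu$ at the first $j$ points satisfy $w_j^{3/2}\Phi(\nu)\le\gamma^{-1/2}$ by monotonicity.

If $j=k$, discard one point, which leaves at least $j/2$. The indicators of the remaining points and their point masses form a $(1,1)$-configuration. Therefore

$$
\Psi_n\ge\min\Big\{1,\ \frac{\sqrt{\gamma/n}}{(2+2\ln k)^{3/2}}\Big\}.
$$

Both bounds on $n^*(\alpha)$ follow from Theorem 1.

(iii) Uniform $w$ and $\mu$ in (4) give the inequality "$\ge$". For the converse, let $G$ be the isometry group and take $f\in\mathcal F_\rho$. For $z\in G$, put

$$
f_z=\frac{k\,(f\circ z)}{|G|\,\|f\|_1},\qquad b_{zx}=\frac{f(z(x))}{\|f\|_2}.
$$

By transitivity, $\sum_zf_z=1$ and $\sum_zb_{zx}f_z(x)=\|f\|_2/\|f\|_1$. With $s_x=\|f\|_1/\|f\|_2$, this is a design for the indicators. Now apply (i). ∎

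**Proof of Theorem 3.** We show that $\gamma$ is multiplicative. Let $(\mathcal X,\rho)$ and $(\mathcal X',\rho')$ have values $\gamma$ and $\gamma'$, attained at $(w,\mu)$ and $(w',\mu')$. Give their product the sum of the two metrics.

Let $F\in\mathcal F_{\rho+\rho'}$. Each $F(\cdot,x')$ lies in $\mathcal F_\rho$, and $x'\mapsto\mu(F(\cdot,x'))$ lies in $\mathcal F_{\rho'}$. Hence

$$
\sum_{x,x'}(w_xw'_{x'})^3F(x,x')^2\le\frac1\gamma\sum_{x'}(w'_{x'})^3\,\mu(F(\cdot,x'))^2\le\frac{(\mu\otimes\mu')(F)^2}{\gamma\gamma'}.
$$

So the value of the product space is at least $\gamma\gamma'$.

Conversely, take minimum-weight designs for the indicators on the two spaces. Their tensor product $(f_z\otimes f'_{z'},\ b_z\otimes b'_{z'},\ s\otimes s')$ is a design for the indicators on the product, of weight $\sqrt{\gamma\gamma'}$. By Proposition 3(i), the value of the product is at most $\gamma\gamma'$.

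Thus $\mathcal X^m$ has value $\gamma^m$. It has $k^m$ points and the same minimum distance as $\mathcal X$. Proposition 3(ii) gives the result. ∎

**Proof of Proposition 4.** Identify the records with $\{-1,1\}^m$. By the binomial theorem, there is a $j$ for which $Q=\binom mj$ satisfies

$$
Q\tau^{-2j}\ge\frac{(1+\tau^{-2})^m}{m+1}.
$$

Then $Q\ge(1+\tau^2)^m/(m+1)$, which tends to infinity. In particular, $j\ge1$ for large $m$.

For a sign vector $v$ indexed by the $j$-element subsets of $\{1,\dots,m\}$, let

$$
F_v(x)=Q^{-1/2}\sum_{|S|=j}v_S\prod_{i\in S}x_i.
$$

By Hoeffding's inequality and a union bound, the fraction of vectors $v$ with $\|F_v\|_\infty>2\sqrt m$ is at most $2^{m+1}e^{-2m}\le1/2$. A Hamming ball of radius $Q/4$ contains at most a fraction $e^{-Q/8}$ of all sign vectors. We can therefore greedily select at least $e^{Q/8}/2$ vectors with $\|F_v\|_\infty\le2\sqrt m$ and pairwise Hamming distances at least $Q/4$.

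For the selected vectors, define the distributions

$$
\theta_v(x)=2^{-m}\Big(1+\frac{F_v(x)}{2\sqrt m}\Big).
$$

For distinct $v,v'$, the function $F_v-F_{v'}$ has mean square at least $1$ and is bounded by $4\sqrt m$. Its mean absolute value is thus at least $1/(4\sqrt m)$. So $\theta_v$ and $\theta_{v'}$ are at least $1/(16m)$ apart in total variation.

Bit flipping multiplies each monomial of degree $j$ by $\tau^j$. The distribution of one report therefore has $\chi^2$-divergence $\tau^{2j}/(4m)$ from the uniform distribution, and its Kullback–Leibler divergence is no larger.

If $n\tau^{2j}/(4m)\le Q/32$ and $Q$ is large, Fano's inequality shows that every test for a uniformly selected $v$ errs with probability at least $1/2$. The expected estimation error is then at least $1/(64m)$. A smaller error requires

$$
n>\frac{mQ\tau^{-2j}}8\ge\frac{(1+\tau^{-2})^m}{16}.\qquad∎
$$

**Proof of Proposition 5.** In both spaces $r=1$. By Proposition 3(ii), it suffices to show that $\gamma=O(q^3)$ on $G_1$ and $\gamma=\Omega(q^{7/2})$ on $G_2$.

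The graph $G_1$ is vertex-transitive. Let $S$ be one side of one copy of $K_{q,q}$, and take $f(x)=e^{-\rho(x,S)}$. Then $\|f\|_1\le q+\sqrt q+2q\le4q$ and $\|f\|_2^2\ge q$. Proposition 3(iii) gives $\gamma\le32q^3$.

On $G_2$, take any $f\in\mathcal F_\rho$ with $\|f\|_1=1$, and sort its values as $f_1\ge f_2\ge\cdots$. Every value is at least $f_1/q$, so $f_1\le1/(2q)$.

Two vertices of $G_2$ have at most one common neighbour. For $j\le q$, the first $j$ vertices therefore have at least $jq-\binom j2\ge jq/2$ neighbours. At each of them, $f$ is at least $f_j/\sqrt q$. Hence $f_j\le2/(j\sqrt q)$ for $j\le q$, and $f_j\le2q^{-3/2}$ for $j>q$. Splitting the sum at $\lceil\sqrt q\rceil$ and at $q$, we obtain

$$
\|f\|_2^2\le\frac{\lceil\sqrt q\rceil}{4q^2}+\sum_{j>\lceil\sqrt q\rceil}\frac4{qj^2}+2q^{-3/2}\le7q^{-3/2}.
$$

Uniform $w$ and $\mu$ in (4) now give $\gamma\ge kq^{3/2}/7=2q^{7/2}/7$. ∎
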